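# RECOVERING A MAXIMAL MONOTONE OPERATOR FROM ITS YOSIDA VARIATIONAL INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator $B$ on a real Hilbert space enters the monotone Yosida variational inclusion only through $B-T_\lambda^B$, where $T_\lambda^B$ is its Yosida approximation. We ask how much of $B$ this difference retains. If two operators have the same difference, we prove that the uniform distance between their Yosida approximations equals the distance between the least-norm elements of their closed ranges. Thus the difference and one vector determine $B$. We also show that $B+tT_\lambda^B$ determines every $B$ exactly when $-1<t\le 1$. For operators with a common zero, recovery from the difference is Hölder stable in terms of resolvents on balls. The optimal exponent is $1/3$ in dimension at least two, and $1/2$ for subdifferentials. Finally, we construct all $B$ whose difference is a given maximal monotone operator with a zero, and give applications to minimization and variational inequalities.

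*Key words and phrases.* Yosida variational inclusion; maximal monotone operator; minimal displacement vector; determination; stability.

*Mathematics Subject Classification:* 47H05, 47H09, 47J22, 47J25.

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space, and let $\mathcal M$ be the set of maximal monotone operators $B:H\to2^H$. For $\lambda>0$, the resolvent and the Yosida approximation of $B$ are
$$R_\lambda^B=(I+\lambda B)^{-1},\qquad T_\lambda^B=\lambda^{-1}(I-R_\lambda^B).$$
By a subdifferential we always mean that of a proper, convex and lower semicontinuous function.

**Definition 1.1.** A mapping $G:H\to H$ is called

(i) *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$ for all $x,y\in H$;

(ii) *averaged* if $G=(1-\alpha)I+\alpha N$, with $\alpha\in(0,1)$ and $N$ nonexpansive.

**Definition 1.2.** The *Yosida defect* of $B\in\mathcal M$ is the operator $D_\lambda^B=B-T_\lambda^B$. We write $v_B$ for the element of least norm of the closed convex set $\overline{\operatorname{ran}}\,B$. In particular, $v_B=0$ when $B$ has a zero.

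In 2017, Ahmad et al. [2] introduced a Yosida inclusion. For the ordinary resolvent in a Hilbert space, it reads
$$0\in Bx+T_\lambda^Bx.\tag{1.1}$$
Rahaman et al. [17] then considered the Monotone Yosida Variational Inclusion Problem (MYVIP)
$$0\in g(x)+Bx-T_\lambda^Bx,\tag{1.2}$$
where $g:H\to H$. In 2022, Abass and Mebawondu [1] proposed a Halpern scheme for (1.2) combined with minimization and fixed point problems.

Taking $g$ constant shows that two operators give the same solutions of (1.2) for every $g$ exactly when they have the same defect. This raises a question that we have not found in the literature: *which operators $B$ give the same problem (1.2)?*

**Remark 1.3.** The defect need not be monotone, and it can vanish on large sets where $B$ does not. For $B=\partial|\cdot|$ on $\mathbb R$, the zero set of $D_1^B$ is $\{0\}\cup\{x:|x|\ge1\}$. This nonconvex set is the fixed point set of $R_1^B(I+T_1^B)$. Hence that mapping is not nonexpansive, contrary to [1, Remark 1.7] with $g=0$. We use no result of [1].

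The closest earlier work concerns convex functions. In 2019, Planiden and Wang [16, Theorem 3.6] proved that a proper, convex and lower semicontinuous function on $\mathbb R^n$ differs from its Moreau envelope by a constant only if it is affine. This is the case of our question in which $B$ is a subdifferential and $D_\lambda^B=0$.

Boulmezaoud, Cieutat and Daniilidis [6] showed that a $C^2$ convex function which is bounded below is determined, up to a constant, by the norm of its gradient. Pérez-Aros, Salas and Vilches [15] treated nonsmooth functions, and Daniilidis and Drusvyatskiy [8] proved a stability estimate. In 2025, Daniilidis, Salas and Tapia-García obtained the following result.

**Theorem 1.4.** [9, Theorem 3.1] *Let $f,h:H\to\mathbb R$ be convex with locally Lipschitz gradients. If $\|\nabla f\|=\|\nabla h\|$ on $H$ and $v_{\nabla f}=v_{\nabla h}$, then $f-h$ is constant.*

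**Remark 1.5.** These results on gradient norms correspond to the limit $\lambda\to0$ of our question. For smooth $B$ we have $\lambda^{-1}D_\lambda^Bx\to B'(x)Bx$, which equals $\nabla(\frac12\|\nabla f\|^2)(x)$ when $B=\nabla f$. This limit and $v_B$ do not determine a general monotone operator: both quarter-turn rotations of the plane have $B'(x)Bx=-x$ and $v_B=0$.

We prove that for every fixed $\lambda>0$ determination holds on all of $\mathcal M$, in the exact form
$$D_\lambda^B=D_\lambda^C\quad\Longrightarrow\quad\sup_{x\in H}\|T_\lambda^Bx-T_\lambda^Cx\|=\|v_B-v_C\|.$$
This is Theorem 3.1. It requires no potential, smoothness, compactness or existence of zeros. Theorem 3.3 shows that (1.1) and (1.2) are the two endpoints of the interval of coefficients for which determination is possible. Theorem 3.4 gives the optimal stability exponents for operators with a common zero. Theorem 3.5 finds all solutions $B$ of $D_\lambda^B=A$ when $A\in\mathcal M$ has a zero.

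The first step of our proof is a discrete counterpart of the observation in [9] that $\|\nabla f-\nabla h\|$ is nondecreasing along gradient curves. There, equality of the norms supplies the behaviour at infinity. We have no such scalar information, so we use a second monotone quantity and alternate between the two resolvents. The combination $J+J^{-1}=2I+D_1^B$, with $J=R_1^B$, also appears in Herman's work on invariant curves of twist maps [10].

## 2. Preliminaries

Since $R_1^{\lambda B}=R_\lambda^B$, $T_1^{\lambda B}=\lambda T_\lambda^B$ and $v_{\lambda B}=\lambda v_B$, we take $\lambda=1$ in all proofs. For $B,C\in\mathcal M$ we write
$$J=R_1^B,\quad K=R_1^C,\quad P=I-J,\quad Q=I-K,\quad e=J-K=Q-P.$$
All convergence is in norm. The least-norm element $s$ of a closed convex set $W$ is characterized, among the points of $W$, by either of the equivalent inequalities
$$\langle u-s,s\rangle\ge0,\qquad \|u-s\|^2\le\|u\|^2-\|s\|^2\qquad(u\in W).\tag{2.1}$$
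For a nonempty closed convex set $Z$, put
$$V(Z)=\{v\in H:Z-v\subset Z\}.$$
This is the negative of the recession cone of $Z$. It equals $\{0\}$ exactly when $Z$ contains no half-line.

**Lemma 2.1.** [4] *The map $B\mapsto R_1^B$ is a bijection from $\mathcal M$ onto the firmly nonexpansive mappings of $H$. Moreover:*

*(i) $P$ is firmly nonexpansive, $Px\in B(Jx)$ and $\operatorname{ran}P=\operatorname{ran}B$;*

*(ii) $B$ has closed graph, and $B^{-1}0$ is the closed convex set of fixed points of $J$;*

*(iii) $B+G\in\mathcal M$ whenever $G:H\to H$ is monotone and Lipschitz;*

*(iv) $J$, $K$ and $KJ$ are averaged.*

**Lemma 2.2.** [3, 14] *Let $G:H\to H$ be averaged and $x\in H$. Then $G^nx-G^{n+1}x$ converges to the least-norm element $s$ of the convex set $\overline{\operatorname{ran}}(I-G)$, and $G^nx/n\to-s$. In particular, $PJ^nx\to v_B$.*

The next lemma follows from the range formula of Bauschke and Moursi [5]. We include a direct proof.

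**Lemma 2.3.** *For every $x\in H$, the sequence $(KJ)^nx-(KJ)^{n+1}x$ converges to the least-norm element of $W=\overline{\operatorname{ran}B+\operatorname{ran}C}$.*

*Proof.* The set $W$ is convex because both closed ranges are. Put $x_n=(KJ)^nx$ and $d_n=x_n-x_{n+1}=Px_n+QJx_n$. By Lemma 2.2, $d_n\to s$ and $x_n/n\to-s$ for some $s\in W$.

Fix $y,z\in H$ and set $a_n=Px_n-Py$. We have $QJx_n\in Cx_{n+1}$ and $Qz\in C(Kz)$. Monotonicity of $C$ and firm nonexpansiveness of $P$ give
$$\begin{aligned}\langle d_n-Py-Qz,x_{n+1}-Kz\rangle&\ge\langle a_n,x_{n+1}-Kz\rangle\\&\ge\|a_n\|^2+\langle a_n,y-Kz-d_n\rangle\\&\ge-\tfrac14\|y-Kz-d_n\|^2.\end{aligned}$$
Dividing by $n$ and letting $n\to\infty$, we get $\langle Py+Qz-s,s\rangle\ge0$. Now apply (2.1). □

**Lemma 2.4.** *Let $t\in\mathbb R$ and suppose that $B+tP=C+tQ$. Then, for all $x\in H$,*
$$K\big(x-t\,e(Jx)\big)=Jx,\tag{2.2}$$
$$\|e(x)\|^2\le-t\,\langle e(x),e(Jx)\rangle.\tag{2.3}$$

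*Proof.* Since $Px\in B(Jx)$ and $C=B-te$, we have $x-Jx-t\,e(Jx)\in C(Jx)$. This is (2.2). Hence $e(x)=K(x-t\,e(Jx))-Kx$, and (2.3) follows because $K$ is firmly nonexpansive. □

We shall measure the distance between two defects through their resolvents.

**Lemma 2.5.** *The mapping $S_\lambda^B=(I+\frac\lambda2D_\lambda^B)^{-1}$ is single-valued, Lipschitz and defined on all of $H$. For $\lambda=1$,*
$$u=S_1^By\iff u=J(2y-Ju).\tag{2.4}$$

*Proof.* Both sides of (2.4) say that $2y\in u+Bu+Ju$. Since $B+J\in\mathcal M$, we obtain $S_1^By=R_1^{B+J}(2y)$. □

## 3. Main Results

**Theorem 3.1.** *Let $\lambda>0$ and let $B,C\in\mathcal M$ satisfy $B-T_\lambda^B=C-T_\lambda^C$. Then*
$$\sup_{x\in H}\|T_\lambda^Bx-T_\lambda^Cx\|=\|v_B-v_C\|.$$
*In particular, $B=C$ if and only if $v_B=v_C$.*

*Proof.* Write $v=v_B$ and $w=v_C$. Let $s$ be the least-norm element of the set $W$ of Lemma 2.3.

STEP 1: *The norm of $e$ does not decrease under $J$ or $K$.* Apply (2.3) with $t=-1$, and apply it again with $B$ and $C$ interchanged. This gives
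$$\|e(x)\|^2\le\langle e(x),e(Jx)\rangle,\qquad\|e(x)\|^2\le\langle e(x),e(Kx)\rangle.\tag{3.1}$$
Thus $\|e(x)\|\le\|e(Jx)\|$ and $\|e(x)\|\le\|e(Kx)\|$.

STEP 2: *The norm of $r=I-KJ=P+QJ$ does not increase under $J$.* Observe that $x+e(Jx)=J^2x+r(x)$. By (2.2),
$$r(Jx)=Jx-KJ^2x=K\big(J^2x+r(x)\big)-K(J^2x).$$
Therefore $\|r(Jx)\|\le\|r(x)\|$.

STEP 3: *We have $s-v\in\overline{\operatorname{ran}}\,C$ and $\sup_H\|e\|=\|s-2v\|$.* Fix $x\in H$. By Lemma 2.2, for each $k\ge1$ there is $n_k$ such that the point
$$y_k=J^{n_k}(KJ)^kx$$
satisfies $\|Py_k-v\|+\|PJy_k-v\|\le1/k$. Step 2 and Lemma 2.3 give
$$\|r(y_k)\|\le\|r((KJ)^kx)\|\to\|s\|.$$
Since $r(y_k)\in W$, it follows from (2.1) that $r(y_k)\to s$. Consequently
$$QJy_k=r(y_k)-Py_k\to s-v,\qquad e(Jy_k)=QJy_k-PJy_k\to s-2v.$$
The first limit shows that $s-v\in\overline{\operatorname{ran}}\,C$. The second shows that $\sup_H\|e\|\ge\|s-2v\|$. By Step 1 we also have $\|e(x)\|\le\|e(Jy_k)\|$ for every $k$, so $\|e(x)\|\le\|s-2v\|$. As $x$ was arbitrary, the claim follows.

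STEP 4: *We have $s=v+w$.* The definition of $s$ is symmetric in $B$ and $C$, so Step 3 also gives $s-w\in\overline{\operatorname{ran}}\,B$. Applying (2.1) to the two closed ranges, we get
$$\langle s-v-w,w\rangle\ge0,\qquad\langle s-v-w,v\rangle\ge0.$$
Hence $\|s\|^2\ge\|v+w\|^2+\|s-v-w\|^2$. But $v+w\in W$, so $\|s\|\le\|v+w\|$. Thus $s=v+w$.

Steps 3 and 4 give $\sup_H\|Q-P\|=\|w-v\|$. If $v=w$, then $J=K$ and so $B=C$. □

**Corollary 3.2.** *Let $B,C\in\mathcal M$ satisfy $D_\lambda^B=D_\lambda^C$, and suppose that $Z=B^{-1}0\neq\emptyset$. Then $v_C\in V(Z)$. If $Z$ contains no half-line, in particular if $Z$ is bounded, then $C=B$.*

*Proof.* Put $w=v_C$. Since $v_B=0$, Theorem 3.1 gives $\|e\|\le\|w\|$ on $H$. Let $z\in Z$. Then $e(z)=Qz\in\operatorname{ran}C$, so minimality of $w$ forces $e(z)=w$ and $Kz=z-w$.

By (3.1), $\|w\|^2\le\langle w,e(Kz)\rangle$. Together with $\|e(Kz)\|\le\|w\|$, this gives $e(Kz)=w$. With the operators interchanged, (2.2) reads $J(z-e(Kz))=Kz$. Thus $J(z-w)=z-w$, that is, $z-w\in Z$. If $Z$ contains no half-line, then $w=0$ and Theorem 3.1 applies. □

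**Theorem 3.3.** *Let $\lambda>0$ and $t\in\mathbb R$. The map $B\mapsto B+tT_\lambda^B$ is injective on $\mathcal M$ if and only if $-1<t\le1$. It is injective on the operators in $\mathcal M$ that have a zero if and only if $|t|\le1$.*

*Proof.* For the first two cases, suppose that $B+tP=C+tQ$ and fix $x\in H$. Put $x_n=J^nx$, $e_n=e(x_n)$, $q_n=Qx_n$ and $p_n=Px_n=x_n-x_{n+1}$. Note that $\|p_n\|\le\|p_0\|$.

CASE 1: $|t|<1$. By (2.3), and because $e$ is 2-Lipschitz,
$$\|e_0\|\le|t|^n\|e_n\|\le|t|^n\big(\|e_0\|+2n\|p_0\|\big)\to0.$$
Hence $B=C$.

CASE 2: $t=1$. By (2.3), $\|e_n\|$ is nondecreasing and $2\|e_n\|^2\le\langle e_n,e_n-e_{n+1}\rangle$. Therefore
$$2\|e_0\|\le2\|e_n\|\le\|q_n-q_{n+1}\|+\|p_n-p_{n+1}\|\le2\|p_n\|.\tag{3.2}$$
In particular, $q_n=e_n+p_n$ is bounded. Since $Q$ is firmly nonexpansive and $p_n\to v_B$,
$$\|q_n-q_{n+1}\|^2\le\langle q_n-q_{n+1},p_n\rangle=\langle q_n-q_{n+1},v_B\rangle+o(1).$$
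The last inner product telescopes, so the Cesàro means of $\|q_n-q_{n+1}\|^2$ tend to zero. Thus $q_n-q_{n+1}\to0$ along a subsequence, and (3.2) gives $e_0=0$. Hence $B=C$.

CASE 3: $t=-1$. All constant operators have zero defect, so injectivity fails on $\mathcal M$. On operators with a zero it holds by Theorem 3.1.

In the two remaining cases we construct distinct firmly nonexpansive bijections $J,K$ which fix $0$ and satisfy $J^{-1}-tJ=K^{-1}-tK$. This suffices, because $B+tP=J^{-1}-tJ+(t-1)I$.

CASE 4: $t<-1$. Take $J=aI$ and $K=bI$, where $a,b\in(0,1)$ are distinct and $ab=-1/t$. Both sides equal $-t(a+b)I$.

CASE 5: $t>1$. We use the classical nonuniqueness of iterative square roots (see [11]). Set $h(0)=0$ and
$$h(\xi)=\xi\Big(1+\delta\sin\frac{2\pi\log|\xi|}{\log t}\Big)\qquad(\xi\ne0).$$
Choose $\delta>0$ so small that $\kappa=\delta(1+2\pi/\log t)$ satisfies $\kappa<1$ and $(1+\kappa)/(1-\kappa)\le\sqrt t$. Then $|h'-1|\le\kappa$ away from $0$, and $h(t\xi)=t\,h(\xi)$.

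It follows that $k(\xi)=h^{-1}(h(\xi)/\sqrt t)$ is an increasing 1-Lipschitz bijection of $\mathbb R$ with $k(k(\xi))=\xi/t$. It differs from $\xi\mapsto\xi/\sqrt t$, because dividing $\xi$ by $\sqrt t$ reverses the sign of the sine.

Fix a unit vector $u$ and define
$$J=I/\sqrt t,\qquad K(\xi u+y)=k(\xi)u+y/\sqrt t\quad(y\perp u).$$
These are distinct firmly nonexpansive bijections which fix $0$, and $J^2=K^2=I/t$. Hence $J^{-1}-tJ=K^{-1}-tK=0$. □

**Theorem 3.4.** *Let $\lambda>0$ and let $B,C\in\mathcal M$ have a common zero $z$. Let $U$ be the closed ball of radius $\rho>0$ about $z$, and put*
$$\varepsilon=\sup_{y\in U}\|S_\lambda^By-S_\lambda^Cy\|.$$

*(i) We have $\sup_U\|R_\lambda^B-R_\lambda^C\|\le4\rho^{2/3}\varepsilon^{1/3}$.*

*(ii) If $B$ and $C$ are subdifferentials, then $\sup_U\|R_\lambda^B-R_\lambda^C\|\le8\rho^{1/2}\varepsilon^{1/2}$.*

*Even with a larger constant, the exponent of $\varepsilon$ cannot be increased in (ii), nor in (i) when $\dim H\ge2$.*

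*Proof.* Translate so that $z=0$. Then $J$ and $K$ map $U$ into itself. For $x\in U$, put $y=(x+J^2x)/2\in U$ and $u=S_1^Cy$. By (2.4), $S_1^By=Jx$ and $u=K(x+J^2x-Ku)$. Thus $\|u-Jx\|\le\varepsilon$, and
$$\|e(x)\|\le\varepsilon+\|u-Kx\|\le\varepsilon+\|J^2x-Ku\|\le2\varepsilon+\|J^2x-KJx\|.$$
By symmetry, for all $x\in U$,
$$\|e(x)\|\le2\varepsilon+\min\{\|e(Jx)\|,\|e(Kx)\|\}.\tag{3.3}$$
We now fix $x_0\in U$ and bound $\|e(x_0)\|$ in terms of an integer $N\ge1$. If $\varepsilon=0$, let $N\to\infty$ in these bounds.

(i) Define $x_{n+1}=Jx_n$ if $\|Px_n\|\ge\|Qx_n\|$, and $x_{n+1}=Kx_n$ otherwise. Both mappings are firmly nonexpansive and fix $0$, so
$$\|x_n\|^2-\|x_{n+1}\|^2\ge\max\{\|Px_n\|^2,\|Qx_n\|^2\}\ge\tfrac14\|e(x_n)\|^2.$$
Hence $\|e(x_n)\|\le2\rho/\sqrt N$ for some $n\le N-1$. By (3.3),
$$\|e(x_0)\|\le2(N-1)\varepsilon+2\rho/\sqrt N.$$
Taking $N=\lceil(\rho/\varepsilon)^{2/3}\rceil$ proves (i).

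(ii) Let $B=\partial f$, and let $f_1=\min_u\{f(u)+\frac12\|u-\cdot\|^2\}$ be the Moreau envelope, whose gradient is $P$. Define
$$\phi=f-f_1,\qquad\Psi_B(y)=\inf_u\{\phi(u)+\|u-y\|^2\}.$$
The function $\psi=\phi+\frac12\|\cdot\|^2$ is proper, convex and lower semicontinuous, with $\partial\psi=B+J$. Expanding the square gives $\Psi_B(y)=\psi_1(2y)-\|y\|^2$. Therefore $\nabla\Psi_B=2(I-S_1^B)$.

Since $Pu\in\partial f(Ju)$ for every $u$, the subgradient inequality gives
$$\phi(u)=f(u)-f(Ju)-\tfrac12\|Pu\|^2\ge\tfrac12\|Pu\|^2,\qquad\phi(Jy)\le\tfrac12\|Py\|^2.$$
We also have $\|Py\|^2\le(\|Pu\|+\|u-y\|)^2\le3(\frac12\|Pu\|^2+\|u-y\|^2)$. It follows that
$$\tfrac13\|Py\|^2\le\Psi_B(y)\le\tfrac32\|Py\|^2.$$
The same statements hold for $C$. In particular $\Psi_B(0)=\Psi_C(0)=0$, and integrating the gradients gives $|\Psi_B-\Psi_C|\le2\varepsilon\rho$ on $U$. Hence $\|Qy\|^2\le\frac92\|Py\|^2+6\varepsilon\rho$, and so
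$$\|e(y)\|\le(1+3/\sqrt2)\|Py\|+\sqrt{6\varepsilon\rho}\qquad(y\in U).\tag{3.4}$$

Now let $x_n=J^nx_0$ and $p_n=Px_n$. We recall the proof of the classical bound $\|p_{N-1}\|\le\rho/N$ (compare [7]). The norms $\|p_n\|$ are nonincreasing, and $f(x_n)-f(x_{n+1})\ge\|p_n\|^2$. Since $0$ minimizes $f$, for $1\le n\le N$ we obtain
$$\|x_{n-1}\|^2-\|x_n\|^2\ge\|p_{n-1}\|^2+2\big(f(x_n)-f(0)\big)\ge\big(1+2(N-n)\big)\|p_{N-1}\|^2.$$
Summing over $n$ gives $\rho^2\ge N^2\|p_{N-1}\|^2$. By (3.3) and (3.4),
$$\|e(x_0)\|\le2(N-1)\varepsilon+(1+3/\sqrt2)\rho/N+\sqrt{6\varepsilon\rho}.$$
Taking $N=\lceil\sqrt{\rho/\varepsilon}\,\rceil$ proves (ii), since $3+3/\sqrt2+\sqrt6<8$.

It remains to prove optimality. Take $\rho=1$ and $0<\theta<1$. For (i), identify a plane in $H$ with $\mathbb C$. Let $B$ and $C$ act there as multiplication by $i\theta$ and $-i\theta$, and as zero on the orthogonal complement. On the plane, $S_1^B$ and $S_1^C$ multiply by $2/m$ and $2/\overline m$, where
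$$m=1+i\theta+\frac1{1+i\theta}=1+\frac{1+i\theta^3}{1+\theta^2}.$$
Thus $\varepsilon\le4\theta^3$, whereas $\sup_U\|e\|=2\theta/(1+\theta^2)\ge\theta$.

For (ii), take $B=\theta I$ and $C=0$. Then $\varepsilon=\theta^2/(1+(1+\theta)^2)\le\theta^2/2$, whereas $\sup_U\|e\|=\theta/(1+\theta)\ge\theta/2$. In both examples let $\theta\to0$. □

We turn to existence. For $v=0$, the construction below is essentially that of the bounded solutions of $x_{n+1}-2x_n+x_{n-1}\in\lambda Ax_n$, studied by Moroşanu [13] and by Reich and Shafrir [18]. The fact that it yields every operator with the given defect comes from Theorem 3.1 and Corollary 3.2.

**Theorem 3.5.** *Let $\lambda>0$ and let $A\in\mathcal M$ with $Z=A^{-1}0\ne\emptyset$. Then $B\mapsto v_B$ is a bijection*
$$\{B\in\mathcal M:B-T_\lambda^B=A\}\longrightarrow V(Z).$$
*The operator $B$ corresponding to $v\in V(Z)$ is obtained from the iteration*
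$$B_0\equiv v,\qquad B_{k+1}=A+T_\lambda^{B_k},\tag{3.5}$$
*in the sense that*
$$\|R_\lambda^{B_k}x-R_\lambda^Bx\|\le\frac{2\operatorname{dist}(x,Z)}{k+1}\qquad(x\in H,\ k\ge0).$$

*Proof.* Fix $v\in V(Z)$. By Lemma 2.1, each $B_k$ belongs to $\mathcal M$. Write $J_k=R_1^{B_k}$ and $P_k=I-J_k$. We claim that
$$J_kz=z-v\qquad(z\in Z).\tag{3.6}$$
This is clear for $k=0$. If it holds for $k$, then $v\in B_{k+1}(z-v)$ because $z-v\in Z$, so it holds for $k+1$.

Fix $x\in H$, $z\in Z$ and $M\ge N\ge0$. Put $x_0=y_0=x$ and
$$x_{n+1}=J_{N-n}x_n,\qquad y_{n+1}=J_{M-n}y_n\qquad(0\le n\le N).$$
By (3.5), $x_{n-1}-2x_n+x_{n+1}\in Ax_n$ for $1\le n\le N$, and likewise for $(y_n)$. Let $\delta_n=\|x_n-y_n\|$. Monotonicity of $A$ gives $2\delta_n\le\delta_{n-1}+\delta_{n+1}$. Since $\delta_0=0$, it follows that $\delta_1\le\delta_{N+1}/(N+1)$.

By (3.6), both $x_n$ and $y_n$ lie within $\|x-z\|$ of $z-nv$. Hence
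$$\|J_Nx-J_Mx\|=\delta_1\le\frac{2\|x-z\|}{N+1}.$$
So $J_k$ converges pointwise, at the stated rate, to a firmly nonexpansive mapping $J$. Put $P=I-J$ and $B=A+P\in\mathcal M$.

The mappings $P_k$ are nonexpansive and the graph of $A$ is closed. We may therefore pass to the limit in
$$x-J_{k+1}x-P_kJ_{k+1}x\in A(J_{k+1}x).$$
This gives $x-Jx\in B(Jx)$. Thus $J=R_1^B$ and $D_1^B=B-P=A$. By (3.6), $J^nz=z-nv$, so $v_B=v$ by Lemma 2.2.

Injectivity follows from Theorem 3.1. It remains to show that $v_C\in V(Z)$ whenever $D_1^C=A$. Let $B$ be the operator constructed for $v=0$. Then $Z\subset B^{-1}0$ by (3.6). Conversely, $0\in Bx$ implies $Px=0$ and hence $0\in Ax$. So $B^{-1}0=Z$, and Corollary 3.2 gives $v_C\in V(Z)$. □

**Conclusion.** The operator in (1.1) determines $B$. The operator in (1.2) determines $B$ once the vector $v_B$ is given. By Theorem 3.5, every inclusion $0\in g(x)+Ax$, with $A\in\mathcal M$ having a zero, is a MYVIP with the same $g$. Our stability estimates assume a common zero, and we have not determined the optimal exponents without that assumption.

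## 4. Application to Minimization and Variational Inequality Problems

Let $f_\lambda=\min_u\{f(u)+\frac1{2\lambda}\|u-\cdot\|^2\}$. When $B=\partial f$ and $g=0$, problem (1.2) is the stationarity condition for $f-f_\lambda$, a function which becomes convex after adding $\frac1{2\lambda}\|\cdot\|^2$. We show that the defect has such a potential only if $B$ has one. The rotations in Remark 1.5 show that this fails for the limiting field $B'(x)Bx$.

**Theorem 4.1.** *Let $\lambda>0$ and $B\in\mathcal M$. Then $B$ is a subdifferential if and only if $D_\lambda^B+\lambda^{-1}I$ is a subdifferential.*

*Proof.* We have $D_1^B+I=B+J$. Necessity was seen in the proof of Theorem 3.4(ii). Conversely, suppose that $B+J=\partial\psi$.

Let $\gamma_0:[0,1]\to H$ be a closed Lipschitz curve, and put
$$\gamma_n=J^n\circ\gamma_0,\qquad c_n=\int_0^1\langle\gamma_{n+1},\gamma_n'\rangle\,d\tau.$$
For $n\ge1$, the continuous function $a=\gamma_{n-1}-\gamma_n+\gamma_{n+1}$ satisfies $a(\tau)\in\partial\psi(\gamma_n(\tau))$. Summing the subgradient inequalities over a partition $(\tau_i)$ of $[0,1]$ gives
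$$\sum_i\langle a(\tau_i),\gamma_n(\tau_{i+1})-\gamma_n(\tau_i)\rangle\le0\le\sum_i\langle a(\tau_{i+1}),\gamma_n(\tau_{i+1})-\gamma_n(\tau_i)\rangle.$$
Refining the partition and integrating by parts, we obtain
$$0=\int_0^1\langle a,\gamma_n'\rangle\,d\tau=c_n-c_{n-1}.$$
Since $\gamma_n$ is closed, we also have
$$c_n=-\int_0^1\langle P\gamma_n-v_B,\gamma_n'\rangle\,d\tau.$$
Here $\|\gamma_n'\|\le\operatorname{Lip}(\gamma_0)$ almost everywhere, $\|P\gamma_n\|\le\|P\gamma_0\|$, and $P\gamma_n\to v_B$ pointwise. By dominated convergence $c_n\to0$, and hence $c_0=0$.

Thus the continuous field $J$ has zero circulation around every closed Lipschitz curve, so it is a gradient. Its potential is convex because $J$ is monotone. By Moreau's theorem [12], a nonexpansive gradient of a convex function is the proximal mapping of a proper, convex and lower semicontinuous function $f$. Therefore $B=\partial f$. □

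**Corollary 4.2.** *Let $f,h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $f-f_\lambda=h-h_\lambda+c$ for some $\lambda>0$ and $c\in\mathbb R$. Then $f-h$ is Lipschitz on the common domain of $f$ and $h$, with constant $\|v_{\partial f}-v_{\partial h}\|$. In particular, it is constant there if $v_{\partial f}=v_{\partial h}$.*

*Proof.* Taking subdifferentials in $f+h_\lambda=h+f_\lambda+c$ gives $D_\lambda^{\partial f}=D_\lambda^{\partial h}$. By Theorem 3.1, $\|\nabla f_\lambda-\nabla h_\lambda\|\le\|v_{\partial f}-v_{\partial h}\|$ on $H$. Finally, $f-h=f_\lambda-h_\lambda+c$ on the common domain. □

Lastly, let $E\subset H$ be nonempty, closed and convex, with normal cone operator $N_E$. The variational inequality for $g$ on $E$ is the inclusion $0\in g(x)+N_Ex$.

**Corollary 4.3.** *Let $\lambda>0$ and $B\in\mathcal M$. Problem (1.2) has the same solutions as this variational inequality for every $g:H\to H$ if and only if $B=N_E+v$ for some $v\in H$ with $E-v\subset E$.*

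*Proof.* The first condition is equivalent to $D_\lambda^B=N_E$. If $v\in V(E)$ and $B=N_E+v$, then $R_\lambda^Bx=x-\lambda v$ for $x\in E$. Hence $D_\lambda^B=N_E$, and $v_B=v$ by Lemma 2.2. Since $N_E^{-1}0=E$, Theorem 3.5 shows that there are no other such operators. □
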